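# A Short Proof of the Error Bound for Planning with Macro-actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Hauskrecht, Meuleau, Kaelbling, Dean and Boutilier that bounds the error of an abstract MDP whose macro-actions are generated from approximate exit values. At any peripheral state, the best of all macros and the best of the supplied macros have the same value when both are evaluated at the seed. One triangle inequality through this common value gives both bounds of the theorem, with their original constants. We also show that the bounds are attained, and that the completion-time hypothesis cannot be restricted to the supplied macros.

## 1 Introduction

A large Markov decision process (MDP) can be solved approximately by dividing its states into regions and planning only at their borders. In the model of Hauskrecht et al. [7], the actions of the resulting *abstract MDP* are local policies, or *macros*. Each is computed from a guess, or *seed*, for the values of the exits of its region. Their Theorem 1 says that seeds accurate to within $\varepsilon$ give abstract values accurate to within $2\varepsilon\beta/(1-\beta)$, where $\beta$ is the discount factor. If all macros last at least $\tau$ steps, then $\beta$ may be replaced by $\beta^\tau$.

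The theorem is stated in [7] without proof. Parr [8, Section 4.1] sketches why accurate seeds suffice: the value of a fixed local policy changes little when the exit values change little. He does not derive these constants, and he refers to a report of Hauskrecht [5] for a formal treatment by another argument. Parr's own Theorem 1 assumes small Bellman errors throughout each region and applies a bound of Williams and Baird [12]. Wen et al. [11] give related guarantees for options generated from exit values.

The closest argument to ours is the classical one bounding the loss of a greedy policy; see Singh and Yee [10], who sharpen a result of Bertsekas [1], and [2, Proposition 6.1]. From it we borrow the device of comparing two backups at a point where they agree, which also appears in [6, Appendix A.2]. We use Parr's observation as well, together with the principle behind decomposition methods [3, 4] that exact exit values give exact local values. Our contribution is to apply the device directly to two maxima over macros at a single state. No global policy is then constructed or evaluated, and the two signs of the error need no separate treatment. We have not had access to the argument in [5], or to that of any longer version of [7], so our comparison is limited to the other arguments just described.

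Section 2 fixes the model. Section 3 gives the proof and then examines the constants and the role of completion times.

## 2 The Hierarchical Model

### 2.1 Markov Decision Processes

Let $M=\langle S,A,T,R\rangle$ be an MDP with finite state and action sets, transition probabilities $T(s,a,x)$, rewards $R(s,a)$ and discount factor $0<\beta<1$. The only outside result we need is the basic theorem of discounted dynamic programming [9, Section 6.2]. It says that the optimal value function is the unique solution of the Bellman equation

$$V(s)=\max_{a}\Big\{R(s,a)+\beta\sum_{x}T(s,a,x)V(x)\Big\},\tag{1}$$

and that a policy $\pi:S\to A$ is optimal from every state exactly when it selects a maximizing action at every state.

### 2.2 Macros, Local MDPs and the Abstract MDP

The definitions in this section are those of [7]. Partition $S$ into *regions* $S_1,\dots,S_n$. The set $XPer(S_i)$ of *exits* of $S_i$ consists of the states outside $S_i$ that can be reached from it in one step. The *peripheral states* form the set $S'=\bigcup_i XPer(S_i)$, and those lying in $S_i$ are its *entrances*.

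**Definition 1** *A macro for $S_i$ is any map $\mu:S_i\to A$. Let $s^0=s,s^1,\dots$ be its trajectory from $s\in S_i$. Its completion time $\theta\in\{1,2,\dots,\infty\}$ is the first $t$ with $s^t\notin S_i$. Its reward and transition models are*

$$R_i(s,\mu)=E\sum_{0\le t<\theta}\beta^tR(s^t,\mu(s^t)),\qquad T_i(s,\mu,x)=\sum_{t\ge1}\beta^{t-1}\Pr(\theta=t,\ s^t=x).$$

The reward sum stops before time $\theta$, since $\mu$ has no action at an exit. This agrees with the linear equations of [7, Section 2.3], although the sum printed in Definition 3 of that paper includes time $\theta$.

**Definition 2** *For a seed $f:XPer(S_i)\to\mathbf R$, the local MDP $M_i(f)$ has states $S_i\cup XPer(S_i)\cup\{\alpha\}$ and behaves like $M$ on $S_i$. An exit $x$ pays $f(x)$ and leads to $\alpha$, which is absorbing and pays nothing. A macro is generated by $M_i(f)$ if it is an optimal policy for this MDP.*

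A function on a larger set is used as a seed by restricting it to the exits. The policies of $M_i(f)$ are just the macros for $S_i$. A macro $\mu$ collects its own rewards and then, if it exits, $f(s^\theta)$ at time $\theta$. Its value at $s$ is therefore

$$Q(s,\mu,f)=R_i(s,\mu)+\beta\sum_{x\in XPer(S_i)}T_i(s,\mu,x)f(x).\tag{2}$$

**Definition 3** *Let a nonempty set $A_i$ of macros be supplied for each region. The abstract MDP $M'$ has states $S'$. At the entrances of $S_i$ it has actions $A_i$, with models $R_i$ and $T_i$. Its optimal value function $V'$ is the solution of*

$$V'(s)=\max_{\mu\in A_i}Q(s,\mu,V')\qquad(s\in S'\cap S_i).\tag{3}$$

The rows of $T_i$ sum to at most one. Sending the missing probability to an absorbing state with no reward makes (3) an instance of (1), so $V'$ is well defined.

## 3 Quality of a Macro Set

### 3.1 The Error Bound

Intuitively, $V(s)$ and $V'(s)$ are close because both are close to the optimal value of $s$ in the seeded local MDP. We say that $\tau>0$ is a *lower bound on the completion time* of a macro if $\theta\ge\tau$ with probability one from each entrance of its region.

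**Theorem 1 (Hauskrecht et al. [7])** *Suppose that each $A_i$ contains a macro $\pi_i$ generated by $M_i(\sigma_i)$, where $|\sigma_i(x)-V(x)|\le\varepsilon$ for all $x\in XPer(S_i)$. Then for all $s\in S'$,*

$$|V'(s)-V(s)|\le\frac{2\varepsilon\beta}{1-\beta}.$$

*If $\tau$ is a lower bound on the completion time of all macros, then for all $s\in S'$,*

$$|V'(s)-V(s)|\le\frac{2\varepsilon\beta^\tau}{1-\beta^\tau}.$$

**Proof.** Since $\theta\ge1$ always, the first bound is the case $\tau=1$ of the second. Let $D$ be the maximum of $|V-V'|$ on $S'$, attained at $s\in S_i$. For a seed $f$ of this region, put

$$L(f)=\max_{\mu:S_i\to A}Q(s,\mu,f),\qquad L'(f)=\max_{\mu\in A_i}Q(s,\mu,f).$$

The coefficients of $f$ in (2) are nonnegative and sum to $E\beta^\theta\le\beta^\tau$, where $\beta^\infty=0$. So changing every entry of $f$ by at most $\delta$ changes each $Q(s,\mu,f)$, and hence $L(f)$ and $L'(f)$, by at most $\beta^\tau\delta$. Moreover:

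- $L(V)=V(s)$. Indeed, $L(V)$ is the optimal value of $s$ in $M_i(V)$, and $V$, extended by $0$ at $\alpha$, solves the Bellman equation of $M_i(V)$. That equation is (1) on $S_i$, reads $V(x)=V(x)+\beta\cdot0$ at an exit, and reads $0=\beta\cdot0$ at $\alpha$.
- $L(\sigma_i)=L'(\sigma_i)$, because the maximizer $\pi_i$ belongs to $A_i$.
- $L'(V')=V'(s)$, by (3).

On the exits, $\sigma_i$ is within $\varepsilon$ of $V$, and so within $\varepsilon+D$ of $V'$. Therefore

$$D\le|L(V)-L(\sigma_i)|+|L'(\sigma_i)-L'(V')|\le\beta^\tau\varepsilon+\beta^\tau(\varepsilon+D),\tag{4}$$

which gives $D\le2\varepsilon\beta^\tau/(1-\beta^\tau)$. ∎

The proof allows macros that never terminate, arbitrary further macros in $A_i$, and seeds that disagree at an exit shared by several regions.

For comparison, the route suggested in [7] is to join the macros $\pi_i$ into a global policy $\pi$. To complete it in the manner of [8, 10], one compares each $\pi_i$ with an optimal policy over one visit to its region, and accumulates the losses to bound $V-V_\pi$. One must then show both $V_\pi\le V'$ and $V'\le V$. Inequality (4) replaces all four steps.

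Theorem 1 also contains the classical greedy-policy bound. Given any MDP, attach to the state a bit that flips at each step, add a start state that can lead to every other state, and make each state a region. Macros are then single actions. If we supply only an action that is greedy for a given approximation of $V$, then $V'$ is the value of the greedy policy. Any proof of Theorem 1 must therefore prove that bound too, and (4) is no longer than the usual estimate for this special case.

### 3.2 Completion Times and Sharpness

In Theorem 1, "all macros" has the meaning given by Definition 1, namely all local policies. One might instead read it as referring only to the supplied macros. The second bound is false on that reading, but the same proof gives the best possible replacement.

**Theorem 2** *Let the sets $A_i$ be as in Theorem 1. Let $m$ be a lower bound on the completion time of all macros ($m=1$ always qualifies), and let $\tau$ be one for the supplied macros. Then for all $s\in S'$,*

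$$|V'(s)-V(s)|\le\frac{\varepsilon(\beta^m+\beta^\tau)}{1-\beta^\tau}.$$

*For all $\varepsilon>0$, $0<\beta<1$ and integers $1\le m\le\tau$, there is an instance in which equality holds at some state.*

**Proof.** The first term in (4) is now at most $\beta^m\varepsilon$, and the estimate of the second is unchanged. This gives the bound.

For equality, take three regions $B_0$, $B_1$ and $\{g\}$, with $g$ absorbing. Region $B_j$ has one entrance $e_j$, at which there are two actions:

- *quit* starts a deterministic path that reaches $g$ in $m$ steps;
- *cross* has reward $-c$, where $c=\varepsilon(\beta^m+\beta^\tau)$, and starts a deterministic path that reaches $e_{1-j}$ in $\tau$ steps.

The intermediate states of these paths are distinct and lie in $B_j$. Away from $e_0$ and $e_1$ the two actions have the same effect. All other rewards are zero, so quitting is optimal and $V=0$.

Seed $B_j$ with $-\varepsilon$ at $g$ and $\varepsilon$ at $e_{1-j}$. In the local MDP, quitting from $e_j$ is worth $-\varepsilon\beta^m$, and crossing is worth $-c+\varepsilon\beta^\tau$, which is the same. We may thus supply a crossing macro as the only macro of $B_j$. The macro supplied for $\{g\}$ never terminates. Equation (3) reads $V'(e_j)=-c+\beta^\tau V'(e_{1-j})$, so $V'(e_j)=-c/(1-\beta^\tau)$. ∎

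The case $m=\tau$ shows that both bounds in Theorem 1 are sharp. The case $m<\tau$ refutes the narrower reading, and the failure does not depend on a tie. For example, take $m=1$, $\tau=2$, $\beta=1/2$ and $\varepsilon=1$, and lower $c$ to $3/5$. Crossing is then strictly better in the local MDP. The error is $4/5$, whereas $2\varepsilon\beta^\tau/(1-\beta^\tau)=2/3$.

## 4 Conclusions

The error bound for abstract MDPs follows from the Bellman equation and one triangle inequality at the state of largest error. The argument also accounts for the factor of two. One copy of the seed error passes through the maximum over all macros, and the other through the maximum over the supplied macros. This is why the completion-time hypothesis must cover more than the supplied set.

Completion times enter only through $E\beta^\theta$. Hence $\beta^\tau$ in Theorem 1 can be replaced by the largest value of $E\beta^\theta$ over all macros and entrances. This is one form of the refinement by effective discount rates anticipated in [7].
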